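# The Minimax Rate of Structural Estimation in High-Dimensional State Space with an Inexact Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a linear reward can be estimated from $n$ expert trajectories when the state space is too large for the dynamics to be learned. The learner has the two tools of the single-loop algorithm of Zeng, Hong and Garcia: policy rollouts, and a critic that evaluates soft Q-functions with error $\epsilon_{\rm app}$. It may also know the optimal value up to an error $\epsilon_{\rm val}$. For $p$ parameters, discount factor $\gamma$ and returns in $[0,B]$, we show that the minimax loss in log-likelihood is of order

$$\min\Big\{\frac{Bp}{n}+\frac{\epsilon_{\rm app}^2}{1-\gamma},\ \ B\sqrt{\frac pn}+\epsilon_{\rm val}\Big\},$$

up to a logarithm in the term $Bp/n$. In particular, no estimator improves on the $n^{-1/2}$ rate of the surrogate likelihood when $\epsilon_{\rm app}\gtrsim n^{-1/4}$. Without the optimal value, the best possible error floor is $\epsilon_{\rm app}^2/(2(1-\gamma))$. The constant is sharp for small $\epsilon_{\rm app}$ and large $p$, and a damped single-loop algorithm attains it. For demonstrations that contain only states, the surrogate likelihood has optimal sample complexity even when the dynamics are known.

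## 1 Introduction

Structural estimation of a Markov decision process (MDP) recovers an agent's reward from observed behavior. It is known as dynamic discrete choice estimation in econometrics [2, 3], and as maximum entropy inverse reinforcement learning (IRL) in machine learning [4]. Evaluating the likelihood requires solving the agent's control problem. In a large state space this can only be done approximately.

Zeng, Hong and Garcia [1] address this setting. They replace the empirical likelihood by a surrogate, and maximize it using rollouts and a critic with sup-norm error $\epsilon_{\rm app}$. After $K$ iterations the average squared gradient is $O(K^{-1/2})+O(\epsilon_{\rm app})$, with constants that grow with the number of states. For linear rewards, they bound the likelihood loss of the exact surrogate maximizer by $O(n^{-1/2})$.

Later work suggests that this rate is pessimistic. Maximum likelihood over a known policy class has squared Hellinger error of order $1/n$, up to logarithms [5]. Schlaginhaufen and Kamgarpour [6], the closest work to ours, prove a $1/n$ rate for the surrogate maximizer in finite-horizon problems. Their constant and burn-in depend on the inverse Hessian, and their matching lower bound is local and concerns deterministic dynamics. Other lower bounds concern feasible reward sets [7], smooth policy classes [8], or imitation with a realizable reward class [9]. The effects of solver error [10] and of estimated nuisance functions [11] have been analyzed for particular estimators. To our knowledge, none of these works determines what the best estimator can do with an inexact critic.

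We answer this question in the access model of [1].

- **Minimax rate (Theorem 1).** We give upper and lower bounds that match in all parameters, up to one logarithm. The better of the surrogate and an averaged empirical likelihood is optimal.
- **Error floor (Theorem 2).** Rollouts and a critic can achieve the floor $\epsilon_{\rm app}^2/(2(1-\gamma))$, with no dependence on the number of states. No algorithm improves its leading constant.
- **State-only data (Theorem 3).** The sample size in [1, Corollary 2] omits a necessary factor $p$. Once corrected, it is optimal for state-only demonstrations in the reward range, horizon, dimension, accuracy and confidence.

The lower bounds hide a random sign at every state. This device comes from semiparametric statistics [12], and treating an approximate nuisance function as a black box follows the structure-agnostic viewpoint of [13]. Our upper bounds use the entropy-regularized natural policy gradient step [14], a mirror descent potential as in [15], and standard likelihood concentration.

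Sec. 2 defines the problem, and Sec. 3 constructs the hard instances. Sec. 4 describes the estimators, and Sec. 5 states the main results. Secs. 6 and 7 treat state-only data and generative models. Proofs are in the Appendix.

## 2 Background

### 2.1 Maximum Likelihood Inverse Reinforcement Learning

Consider a finite MDP with kernel $P$, initial law $\rho$, and at most $A$ actions per state, where $A\ge2$. For a reward $r_\theta$ and a stationary policy $\pi$, let

$$V^\pi_\theta(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big[r_\theta(s_t,a_t)-\log\pi(a_t|s_t)\big],\qquad Q^\pi_\theta=r_\theta+\gamma PV^\pi_\theta .$$

The optimal functions are $V_\theta$ and $Q_\theta$, and the optimal policy is $\pi_\theta=\exp(Q_\theta-V_\theta)$. The optimal value is $F(\theta)=\mathbb E_{s\sim\rho}V_\theta(s)$.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is convex and compact. For $\theta\in\Theta$, the reward $r_\theta=r_0+\phi^\top\theta$ takes values in $[0,C_r]$. The expert follows $\pi_{\theta^*}$ for some $\theta^*\in\Theta$. Also $C_r\ge1$ and $\gamma\in[1/2,1)$.

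The offset $r_0$ amounts to one further coordinate held fixed. Throughout,

$$H=\frac1{1-\gamma},\qquad B=C_rH,\qquad U=H(C_r+\log A)+1 .$$

By [1, Sec. 3], the discounted log-likelihood is

$$L(\theta)=\mathbb E^{\pi_{\theta^*}}\sum_t\gamma^t\log\pi_\theta(a_t|s_t)=\mathbb E^{\pi_{\theta^*}}\sum_t\gamma^tr_\theta(s_t,a_t)-F(\theta).\tag{1}$$

As in [1], we measure an estimate by its loss

$$\mathcal E(\theta)=L(\theta^*)-L(\theta)=\mathbb E^{\pi_{\theta^*}}\sum_t\gamma^t\,{\rm KL}\big(\pi_{\theta^*}(\cdot|s_t)\,\|\,\pi_\theta(\cdot|s_t)\big).$$

This loss is convex, since $F$ is a maximum of affine functions.

Let $\mathcal D$ consist of $n$ independent expert trajectories. Replacing the first expectation in (1) by an average over $\mathcal D$ gives the *empirical likelihood*. Doing the same in the second expression gives the *surrogate* $\widehat L$.

### 2.2 Access to the Environment

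The learner knows the states, the actions, $\gamma$, $\rho$ and the reward family. It does not know $P$. It receives $\mathcal D$, and may make $m$ adaptive calls of the two kinds used by [1, Algorithm 1].

- **Rollout.** Given $\pi$, receive a trajectory of $\pi$ started from $\rho$.
- **Critic.** Given $\pi$ and $\theta\in\Theta$, receive a table $\widehat Q$ with $\|\widehat Q-Q^\pi_\theta\|_\infty\le\epsilon_{\rm app}$.

We assume $0<\epsilon_{\rm app}\le1/4$. The critic's errors may depend on the instance and on the calls, but the critic does not see $\mathcal D$.

The learner also receives a function $\widehat F$ with $\sup_\Theta|\widehat F-F|\le\epsilon_{\rm val}$. The case $\epsilon_{\rm val}=\infty$ is the setting of [1, Theorem 1]. The case $\epsilon_{\rm val}=0$ permits exact maximization of the surrogate, as in [1, Corollary 2].

The learner returns $\widehat\theta\in\Theta$. The *minimax risk* is

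$$\mathfrak R=\inf_{m<\infty}\ \inf_{\text{learners with }m\text{ calls}}\ \sup\ \mathbb E\,\mathcal E(\widehat\theta).$$

The supremum is over instances satisfying Assumption 1 with the given $(\gamma,C_r,A,p)$, and over admissible critics and functions $\widehat F$. Thus the number of calls may depend on every parameter except the number of states.

## 3 Hard Instances in High-Dimensional State Space

Fix integers $I,M\ge1$, a number $\zeta\in(0,1]$ and a finite set $\mathcal Z$. Put $q=\zeta(1-\gamma)/\gamma$ and $G=H/(1+\zeta)$. For each $i\le I$, fix a probability vector $\nu_i$ on $\mathcal Z$, and a vector $w_i$ with zero sum and $|w_i|\le\nu_i$ entrywise.

- A *decision state* $s=(i,x)$, with $x\le M$, has reward zero, actions $a=\pm1$ and a hidden sign $\sigma_s=\pm1$. The law $\rho$ is uniform on these states.
- Each $z\in\mathcal Z$ is absorbing, with one action and reward $r_\theta(z)$.
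- From $s=(i,x)$, the process moves with probability $1-q$ to $(i,x')$, where $x'$ is uniform. Otherwise it moves to an *outcome* $z\sim\nu_i+\sigma_sa\,w_i$.

Let $\eta_i(\theta)=\zeta\langle w_i,r_\theta\rangle$. For a policy $\pi$, let $\bar V_i$, $\bar{\mathcal H}_i$ and $c_i(\pi)$ be the averages over $x$ of $V^\pi_\theta(s)$, of the entropy of $\pi(\cdot|s)$, and of $\sigma_s\sum_aa\,\pi(a|s)$. Since $\gamma qH=\zeta$ and $1-\gamma(1-q)=1/G$, the Bellman equations give

$$\begin{aligned}Q^\pi_\theta(s,a)&=\gamma(1-q)\bar V_i+\zeta\langle\nu_i,r_\theta\rangle+\sigma_sa\,\eta_i(\theta),\\ \bar V_i&=G\big[\zeta\langle\nu_i,r_\theta\rangle+\bar{\mathcal H}_i+\eta_i(\theta)c_i(\pi)\big].\end{aligned}\tag{2}$$

Hence $\pi_\theta(a|s)\propto e^{\sigma_sa\eta_i(\theta)}$, and

$$F(\theta)=\frac GI\sum_i\big[\zeta\langle\nu_i,r_\theta\rangle+\log(2\cosh\eta_i(\theta))\big],\qquad \mathcal E(\theta)=\frac GI\sum_ib\big(\eta_i(\theta^*),\eta_i(\theta)\big),\tag{3}$$

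where $b(u,v)=\log\cosh v-\log\cosh u-(v-u)\tanh u$. Neither expression depends on the signs. Taylor's theorem gives $b(u,v)\ge0.4(u-v)^2$ for $|u|,|v|\le1/4$.

The expert slightly prefers the action $\sigma_s$. To a learner who does not know the signs, the actions look like fair coin flips, and only the outcome is informative. Its law is $\nu_i+\tanh(\eta_i(\theta^*))w_i$. The loss is therefore quadratic in $w_i$, while the information is quartic.

The next lemma shows that calls do not uncover the signs. Call the sequence of decision states in a trajectory its *skeleton*. The law of a skeleton does not depend on actions or signs, so all $n+m$ skeletons can be drawn in advance. The *blind experiment* is defined as follows:

- the signs are independent and uniform;
- the skeletons are conditioned to contain no repeated state;
- the critic always returns the Q-function of the MDP with all $w_i=0$.

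For use in Sec. 7, we also allow $m'$ draws from $P(\cdot|s,a)$ at pairs chosen by the learner. Elsewhere $m'=0$.

**Lemma 1.** Let $0<\eta_0<\epsilon_{\rm app}$, and suppose $|\eta_i(\theta)|\le\eta_0$ for all $i$ and $\theta$. Put $\varsigma=(\epsilon_{\rm app}-\eta_0)/(H\eta_0)$ and $\bar T=(n+m)/q$. There is an admissible critic such that, with uniform signs, the law of the learner's observations is within total variation distance

$$\frac{\bar T^2}{M}+\frac{2(\bar T+m')}{\varsigma M}+2mI\,e^{-M\varsigma^2/8}\tag{4}$$

of their law in the blind experiment.

The proof is in Appendix B.

## 4 The Proposed Estimators

**Policy Improvement Step.** Start from the uniform policy $\pi_0$. Given the critic's answer $\widehat Q_k$ for $(\pi_k,\theta_k)$, and $\lambda\in(0,1/2]$, set

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)^{1-\lambda}\exp\big(\lambda\widehat Q_k(s,a)\big).\tag{5}$$

The update in [1] corresponds to $\lambda=1$.

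**Averaged Likelihood Estimator.** Choose $\Theta_0\subset\Theta$ whose rewards form a $(C_rp/n)$-net of the reward family in sup norm. For $n\ge p$, a volume argument gives $|\Theta_0|\le(3n/p)^p$. For each $\theta\in\Theta_0$, run (5) with $\theta_k\equiv\theta$ and $\lambda=\epsilon_{\rm app}^2/(2U^2)$ for $K=\lceil16U^3/\epsilon_{\rm app}^4\rceil$ steps. Put

$$f_\theta=\frac1K\sum_{k<K}\log\pi_k .$$

Return the $\theta\in\Theta_0$ that maximizes the average over $\mathcal D$ of $\sum_t\gamma^tf_\theta(s_t,a_t)$.

**Surrogate Estimator.** Maximize $\widehat L$ with $\widehat F$ in place of $F$. If the maximum is not attained, use an arbitrarily small tolerance.

**Damped Single-Loop Algorithm.** By John's theorem, after an affine change of coordinates in its affine hull, $\Theta$ contains the unit ball and lies in the concentric ball of radius $p$. Then $\|\phi\|\le C_r/2$. Let $h(\tau)=\sum_t\gamma^t\phi(s_t,a_t)$, $\theta_0=0$ and $\alpha=p/(B\sqrt K)$. For $k=0,\dots,K-1$:

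1. Draw $\tau^{\rm E}_k$ uniformly from $\mathcal D$, and a rollout $\tau^{\rm A}_k$ of $\pi_k$.
2. Set $\theta_{k+1}={\rm Proj}_\Theta(\theta_k+\alpha g_k)$, where $g_k=h(\tau^{\rm E}_k)-h(\tau^{\rm A}_k)$.
3. Compute $\pi_{k+1}$ by (5).

Return $\bar\theta=\frac1K\sum_{k<K}\theta_k$.

## 5 Theoretical Analysis

**Theorem 1.** For $n\ge p\ge1$ and $\epsilon_{\rm val}\in[0,\infty]$,

$$\mathfrak R\ge\frac1{728}\min\Big\{\frac{Bp}n+\frac{\epsilon_{\rm app}^2}{1-\gamma},\ \ B\sqrt{\frac pn}+\epsilon_{\rm val}\Big\},$$

$$\mathfrak R\le\min\Big\{136\frac{Bp}n\log\frac{3n}p+\frac{15\,\epsilon_{\rm app}^2}{1-\gamma},\ \ B\sqrt{\frac pn}+2\epsilon_{\rm val}\Big\}.$$

The averaged likelihood estimator attains the first upper bound, and the surrogate estimator attains the second.

The proof is in Appendix C. It is argued in [1, Sec. 3] that the surrogate is preferable to the empirical likelihood in high dimensions. Theorem 1 shows that this depends on the two errors. The surrogate has the better rate when $B\sqrt{p/n}+\epsilon_{\rm val}$ is small compared with $H\epsilon_{\rm app}^2$. Otherwise the averaged likelihood is optimal, up to the logarithm.

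**Corollary 1.** If $\epsilon_{\rm val}=0$ and $\epsilon_{\rm app}^2\ge C_r\sqrt{p/n}$, then $\mathfrak R\asymp B\sqrt{p/n}$, with universal constants.

**Proof.** The hypothesis gives $H\epsilon_{\rm app}^2\ge B\sqrt{p/n}$. Apply Theorem 1. ∎

This is consistent with [6], because the Hessian of the hard instance shrinks with $n$. The corollary shows that no estimator can make the $1/n$ rate uniform over instances at this critic accuracy.

We next determine the error that remains when data are unlimited.

**Theorem 2.** Let $\epsilon_{\rm val}=\infty$.

(i) For all $n,K\ge1$ and $\lambda\in(0,1/2]$, the damped single-loop algorithm satisfies

$$\mathbb E\,\mathcal E(\bar\theta)\le(1+2\lambda H)\frac{\epsilon_{\rm app}^2}{2(1-\gamma)}+B\sqrt{\frac pn}+\frac{6UH^2Bp}{\lambda\sqrt K}.$$

(ii) For every $n$,

$$\mathfrak R\ge\frac{\log\cosh\big(\frac p{p+1}\epsilon_{\rm app}\big)}{(1-\gamma)(1+4\epsilon_{\rm app})}.$$

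Consequently,

$$\lim_{n\to\infty}\mathfrak R=\frac{\epsilon_{\rm app}^2}{2(1-\gamma)}\Big(1-O\big(\epsilon_{\rm app}+1/p\big)\Big).$$

The proof is in Appendix D. Part (i) keeps the $K^{-1/2}$ rate of [1] and applies to the likelihood itself. Its floor is quadratic in the critic error, and it has no dependence on the number of states.

**Remark 1.** The sample size in [1, Corollary 2] does not depend on $p$. Its proof applies a concentration bound for fixed $\theta$ at a data-dependent maximizer. The instances in Appendix C.3 have a reference action with known reward, as that corollary requires, and force expected loss at least $B/528$ when $p=n$. Lemma 2 supplies the corrected bound.

**Remark 2.** We do not impose the ergodicity assumption of [1, Theorem 1]. Our upper bounds do not need it. For lower bounds it must be dropped, or the trajectories truncated, because one infinite trajectory reveals a finite irreducible chain completely.

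## 6 The Case with State-only Demonstrations

When the reward depends only on the state, the surrogate can be computed without the expert's actions [1, Sec. 7]. For such data it is optimal even in small, known MDPs.

**Theorem 3.** Suppose the reward depends only on the state, the learner knows $P$, and $\mathcal D$ contains only states. Let $0<\Delta\le H/800$ and $0<\delta\le1/8$. Up to universal constants, the number of trajectories needed to guarantee $\Pr(\mathcal E(\widehat\theta)\le\Delta)\ge1-\delta$ on every instance is

$$\frac{C_r^2\,\big(p+\log(1/\delta)\big)}{(1-\gamma)^2\Delta^2}.$$

The surrogate estimator attains this bound. The lower bound holds on an MDP with $3p$ states.

The proof is in Appendix E. If actions are also recorded and $P$ is known, the first upper bound of Theorem 1 applies with $\epsilon_{\rm app}\to0$. Recording actions thus lowers the risk from order $B\sqrt{p/n}$ to order $Bp/n$, up to the logarithm.

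## 7 Extension to a Generative Model

A stronger simulator can be restarted at any state, including the states the expert visited. In the worst case, such a draw is worth no more than a constant number of expert transitions.

**Theorem 4.** Suppose the learner may also make $m'$ adaptive draws from $P(\cdot|s,a)$ at pairs of its choice. Even with $\epsilon_{\rm val}=0$, the minimax risk is at least

$$\frac1{160}\min\Big\{\frac{\epsilon_{\rm app}^2}{1-\gamma},\ \ B\sqrt{\frac{p}{n+2(1-\gamma)m'}}\Big\}.$$

The proof is in Appendix C.1. In particular, a loss $\Delta<H\epsilon_{\rm app}^2/160$ requires $n+(1-\gamma)m'\gtrsim B^2p/\Delta^2$. We do not prove a matching upper bound for this stronger model.

## 8 Conclusions

With rollouts and an inexact critic, the better of two likelihood estimators is minimax optimal up to a logarithm. The $n^{-1/2}$ rate of [1] can be improved only with observed actions and a sufficiently accurate critic. For linear rewards, the error floor can be lowered to $\epsilon_{\rm app}^2/(2(1-\gamma))$, and to leading order no further.

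Theorem 1 leaves a logarithmic gap when the term $Bp/n$ dominates. The averaged likelihood estimator also uses exponentially many calls in $p$, whereas the single-loop algorithm uses polynomially many.

# Appendix

We write $\epsilon=\epsilon_{\rm app}$ and $\pi^*=\pi_{\theta^*}$. Inner products and divergences between policies are taken at a fixed state. Note that $B\ge H\ge2$.

## A Auxiliary Lemmas

Telescoping gives, for any two policies,

$$V^\pi_\theta(s)-V^{\pi'}_\theta(s)=\mathbb E^\pi_s\sum_t\gamma^t\big[Q^{\pi'}_\theta(s_t,a_t)-V^{\pi'}_\theta(s_t)-\log\pi(a_t|s_t)\big].\tag{6}$$

Taking $\pi=\pi^*$ and $\pi'=\pi_\theta$ shows that the loss started from $s$ is $\mathcal E_s(\theta)=V_\theta(s)-V^{\pi^*}_\theta(s)$. A reward change of sup norm $\omega$ changes every value and Q-function by at most $H\omega$. Hence

$$\mathcal E_s(\theta)\le2H\|r_\theta-r_{\theta^*}\|_\infty,\qquad\|\log\pi_\theta-\log\pi_{\theta'}\|_\infty\le2H\|r_\theta-r_{\theta'}\|_\infty .\tag{7}$$

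Both right-hand sides are at most $2B$.

**Lemma 2.** Let $Z=\sup_{\theta\in\Theta}\{\mathcal E(\theta)-\widehat L(\theta^*)+\widehat L(\theta)\}$. Then $\mathbb EZ\le B\sqrt{p/n}$. With probability at least $1-\delta$,

$$Z\le B\big(\sqrt p+\sqrt{2\log(1/\delta)}\big)/\sqrt n .$$

**Proof.** Let $h^*$ and $\Sigma$ be the mean and covariance of $h(\tau)$ under the expert, and let $\widehat h$ be its sample mean. Then $Z=\sup_\theta\langle\widehat h-h^*,\theta-\theta^*\rangle$.

Since $|\langle h(\tau),\theta-\theta^*\rangle|\le B$, we have $\|\theta-\theta^*\|_\Sigma\le B$. Almost surely $\widehat h-h^*$ lies in the range of $\Sigma$, and $\mathbb E\|\widehat h-h^*\|_{\Sigma^+}^2\le p/n$. Cauchy–Schwarz gives the first claim. Replacing one trajectory changes $Z$ by at most $2B/n$, so McDiarmid's inequality gives the second. ∎

**Lemma 3.** Run (5) with any parameters $\theta_k\in\Theta$. Let $\xi_k=\widehat Q_k-Q^{\pi_k}_{\theta_k}$, and let $u_k$ be $\widehat Q_k-\log\pi_k$ centered under $\pi_k$ at each state. Then $-2U\le\log\pi_k\le0$, and

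$$\log\pi_{k+1}=\log\pi_k+\lambda u_k-\psi_k,\qquad0\le\psi_k(s)\le\lambda^2U^2/2 .\tag{8}$$

For every policy $\pi$,

$$V^\pi_{\theta_k}(s)-V^{\pi_k}_{\theta_k}(s)=\mathbb E^\pi_s\sum_t\gamma^t\big[\langle u_k,\pi\rangle-\langle\xi_k,\pi-\pi_k\rangle-{\rm KL}(\pi\|\pi_k)\big](s_t),\tag{9}$$

and $|\langle\xi_k,\pi-\pi_k\rangle|\le\epsilon\sqrt{2\,{\rm KL}(\pi\|\pi_k)}$.

**Proof.** All tables $\widehat Q_k$ take values in a common interval of length $U$ containing zero. The logits of $\pi_k$ are convex combinations of these tables and zero. So $\log\pi_k\ge-U-\log A\ge-2U$, and $u_k(s,\cdot)$ has range at most $2U$. Jensen's inequality and Hoeffding's lemma give the bounds on $\psi_k=\log\langle e^{\lambda u_k},\pi_k\rangle$. Also

$$u_k=Q^{\pi_k}_{\theta_k}-V^{\pi_k}_{\theta_k}-\log\pi_k+\xi_k-\langle\xi_k,\pi_k\rangle.\tag{10}$$

Substituting (10) in (6) gives (9). The last claim is Pinsker's inequality. ∎

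For the averaged likelihood estimator, condition on the critic's answers, which are independent of $\mathcal D$. Define

$$\ell_\theta=\log\pi^*-f_\theta,\qquad X_\theta=\sum_t\gamma^t\ell_\theta(s_t,a_t),\qquad D_s(\theta)=\mathbb E^{\pi^*}_sX_\theta,\qquad D(\theta)=\mathbb E_{s\sim\rho}D_s(\theta).$$

**Lemma 4.** For $\theta\in\Theta_0$ and every state $s$,

$$D_s(\theta)\le2\mathcal E_s(\theta)+3H\epsilon^2,\qquad\mathcal E_s(\theta)\le2D_s(\theta)+3H\epsilon^2,\qquad\ell_\theta\le3B .$$

**Proof.** Let $\bar u$, $\bar V$ and $\bar Q$ be the averages over $k<K$ of $u_k$, $V^{\pi_k}_\theta$ and $Q^{\pi_k}_\theta$. Summing (8) gives the two-sided bound

$$|\bar u|\le\frac{2U}{\lambda K}+\frac{\lambda U^2}2\le\frac{\epsilon^2}2 .$$

Average (9) with $\pi=\pi_\theta$, and use $\epsilon\sqrt{2x}\le x+\epsilon^2/2$. This gives $0\le V_\theta-\bar V\le H\epsilon^2$, and hence $\bar Q\ge Q_\theta-H\epsilon^2$.

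Next average (9) with $\pi=\pi^*$. The divergence terms sum to $D_s(\theta)$, and the left side equals $V_\theta(s)-\bar V(s)-\mathcal E_s(\theta)$. Using $\epsilon\sqrt{2x}\le x/2+\epsilon^2$, we get

$$\big|D_s(\theta)-\mathcal E_s(\theta)+V_\theta(s)-\bar V(s)\big|\le\tfrac12D_s(\theta)+\tfrac32H\epsilon^2 .$$

The first two claims follow. Finally, averaging (10) gives

$$f_\theta\ge\bar Q-\bar V-2\epsilon-\epsilon^2/2\ge\log\pi_\theta-H\epsilon^2-2\epsilon-\epsilon^2/2\ge\log\pi_\theta-B .$$

The third claim now follows from (7). ∎

**Lemma 5.** For $\theta\in\Theta_0$ and $v=1/(30B)$, we have $\mathbb E\,e^{-vX_\theta}\le e^{-vD(\theta)/2}$.

**Proof.** Drop $\theta$ from the notation. By the arithmetic–geometric mean inequality, $\langle e^{-\ell},\pi^*\rangle=\sum_ae^{f(s,a)}\le1$. Jensen's inequality gives the same bound for $e^{-\gamma^t\ell}$. Iterated conditioning then yields $\mathbb Ee^{-X}\le1$.

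Put $\kappa(s)=\langle\ell,\pi^*\rangle\ge0$. For real $x$,

$$x^2\le(2+x_+)(e^{-x}-1+x).$$

For $x\le0$ this follows from the power series, and for $x\ge0$ from $e^{-x}\ge(2-x)/(2+x)$. Since $\ell\le3B$, we obtain $\langle\ell^2,\pi^*\rangle\le4B\kappa$.

Write $X=X'+X''$ with $X''=\sum_t\gamma^t\kappa(s_t)$. Then $X'$ is a sum of martingale differences, so $\mathbb E(X')^2\le4BD$. Lemma 4 and (7) give $D_s\le5B$, so

$$\mathbb E(X'')^2\le2\,\mathbb E\sum_t\gamma^{2t}\kappa(s_t)D_{s_t}\le10BD .$$

Thus $\mathbb EX^2\le28BD$. For $v\in[0,1]$, treating the two signs of $x$ separately shows that

$$e^{-vx}\le1-vx+v^2\big[x^2/2+e^{-x}-1+x\big].$$

Therefore $\mathbb Ee^{-vX}\le1-vD+15v^2BD=1-vD/2$. ∎

## B Proof of Lemma 1

Let $Q^0$ be the Q-function of the queried pair in the MDP with all $w_i=0$. Define the critic to return $Q^0$ when this is admissible, and the true table otherwise. By (2), the error of $Q^0$ is at most $\eta_0(1+H\max_i|c_i(\pi)|)$. So $Q^0$ is admissible whenever all $|c_i(\pi)|\le\varsigma$.

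Couple this experiment with the one whose critic always returns $Q^0$. They agree until the first inadmissible answer. We bound the probability of such an answer in the second experiment.

Let $T$ be the total length of the skeletons. It is a sum of $n+m$ independent geometric variables, so $\mathbb ET=\bar T$ and $\mathbb ET^2\le2\bar T^2$. The experiment reads at most $T+m'$ signs. By Markov's inequality, these contribute at most $\varsigma/2$ to every $c_i(\pi)$, except with probability $2(\bar T+m')/(\varsigma M)$.

Given the entire run, the unread signs are independent and uniform. By Hoeffding's inequality, their contribution to a given $c_i(\pi)$ exceeds $\varsigma/2$ in absolute value with probability at most $2e^{-M\varsigma^2/8}$. There are at most $mI$ pairs $(\pi,i)$ to consider.

Finally, the skeletons contain a repeated state with probability at most $\mathbb ET^2/(2M)\le\bar T^2/M$. Conditioning on the complement changes the law by at most this amount. The three contributions sum to (4). ∎

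## C Proof of Theorems 1 and 4

### C.1 The Square-Root Term

We prove Theorem 4. In Sec. 3 take $I=p$, $\zeta=1$, $\Theta=[-1,1]^p$ and $\mathcal Z=\{(i,y):i\le p,\ y=\pm1\}$. For $0<\eta_0\le1/4$, put $\beta=2\eta_0/C_r\le1/2$ and

$$r_\theta(i,y)=\frac{C_r(1+y\theta_i)}2,\qquad\nu_i(i,y)=\frac12,\qquad w_i(i,y)=\frac{\beta y}2 .$$

The other entries of $\nu_i$ and $w_i$ vanish. Then $\eta_i(\theta)=\eta_0\theta_i$.

Draw $\theta^*$ uniformly from $\{\pm1\}^p$, and give the learner $\widehat F=F$. By (3), this reveals nothing about $\theta^*$ or the signs. Let $W$ be the fraction of coordinates with ${\rm sign}\,\widehat\theta_i\ne\theta_i^*$, where ${\rm sign}\,0=1$. By (3),

$$\mathcal E(\widehat\theta)\ge H\eta_0^2W/5 .\tag{11}$$

Work in the blind experiment, conditionally on the skeletons and the learner's internal randomness. Reveal first the expert's actions, then the expert's outcomes, and then the answers to the calls.

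The expert's actions occur at distinct states with uniform signs. They are therefore independent fair coin flips under every $\theta^*$. Let $a_s$ be the expert's action at $s$, and put $a_s=0$ if the expert did not visit $s$.

The posterior of the signs remains a product measure. The expert's action at $s=(i,x)$ contributes a likelihood factor proportional to $e^{\sigma_sa_s\eta_0\theta_i^*}$. An outcome $y$ following action $a$ at $s$ contributes $1+\beta\sigma_say$. All other observations have conditional laws that depend on neither $\sigma$ nor $\theta^*$. Hence a new outcome at $(s,a)$ has conditional mean

$$\beta a\tanh(\Lambda_s+a_s\eta_0\theta_i^*),$$

where $\Lambda_s$ is a function of past observations that does not involve $\theta^*$.

Flipping $\theta_i^*$ changes this mean by at most $2\beta\eta_0$, and only at expert-visited states in block $i$. For $\pm1$-valued variables with means $u$ and $v$, we have ${\rm KL}\le\chi^2=(u-v)^2/(1-v^2)$. Each such outcome therefore contributes divergence at most

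$$\frac{(2\beta\eta_0)^2}{1-\beta^2}\le\frac{24\eta_0^4}{C_r^2}.\tag{12}$$

Rollouts avoid the expert's states. The expert supplies $n$ outcomes, and each generative draw supplies one with probability at most $q\le2(1-\gamma)$. So the expected number of relevant outcomes, summed over blocks, is at most $N=n+2(1-\gamma)m'$.

By the chain rule, the divergence between neighboring vertices of the cube, averaged over vertices and coordinates, is at most $24\eta_0^4N/(C_r^2p)$. Assouad's lemma and Pinsker's inequality [16, Ch. 2] give

$$\mathbb EW\ge\frac12\Big(1-\sqrt{\frac{12\eta_0^4N}{C_r^2p}}\Big)\ge0.28\qquad\text{whenever }\eta_0^2\le\frac{C_r}8\sqrt{\frac pN}.\tag{13}$$

Take $\eta_0^2=\frac18\min\{\epsilon^2,C_r\sqrt{p/N}\}$, and choose $M$ so that (4) is at most $0.03$. Since $\varsigma\ge1/H$, a value polynomial in $n,m,m',p,H$ suffices. In the actual experiment $\mathbb EW\ge1/4$, so (11) gives

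$$\mathbb E\,\mathcal E(\widehat\theta)\ge\tfrac1{160}\min\big\{H\epsilon^2,\ B\sqrt{p/N}\big\}.\tag{14}$$

This is an average over admissible instances, so it bounds the supremum. Theorem 4 follows. ∎

### C.2 The Term That Does Not Decay

Here $m'=0$. Take $I=1$, and let $\Theta$ be the probability simplex in $\mathbb R^{p+1}$, which has dimension $p$. Let $\mathcal Z=\{0,1\}^{p+1}$ and $r_\theta(z)=C_r\langle z,\theta\rangle$. Fix $0<\eta_0<\epsilon$ and set $\zeta=4\eta_0/C_r$.

Let $\upsilon$ be the uniform law on $\mathcal Z$. In instance $j\in\{1,\dots,p+1\}$, let $\theta^*$ be the $j$th vertex of $\Theta$, and let

$$\nu=\tfrac12\upsilon+\tfrac14(\delta_{\mathbf 1}+\delta_{\mathbf 0}),\qquad w(z)=\tfrac12(1-2z_j)\upsilon(z)+\tfrac14(\delta_{\mathbf 1}-\delta_{\mathbf 0})(z).$$

Then $w$ sums to zero, $|w|\le\nu$, and $\sum_zw(z)z_l=\frac14\mathbf 1\{l\ne j\}$. Hence $\eta(\theta)=\eta_0(1-\theta_j)$. In every instance $\eta(\theta^*)=0$, so the expert acts uniformly and

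$$\mathcal E(\theta)=G\log\cosh\big(\eta_0(1-\theta_j)\big).$$

Give the learner the function $\widehat F$ obtained by setting $w=0$. By (3), it is admissible if $H\eta_0^2/2\le\epsilon_{\rm val}$.

In the blind experiment, each outcome uses a fresh sign that is independent of the action. Its conditional law is therefore $\nu$. So the law of $\widehat\theta$ does not depend on $j$. Average over $j$, apply Jensen's inequality, and let $M\to\infty$ in Lemma 1. Since the loss is bounded,

$$\mathfrak R\ge\frac H{1+4\eta_0}\log\cosh\Big(\frac{p\,\eta_0}{p+1}\Big).\tag{15}$$

Choosing $\eta_0^2=\min\{\epsilon^2/2,\ 2\epsilon_{\rm val}/H\}$ gives

$$\mathfrak R\ge\tfrac1{40}\min\{H\epsilon^2,\ \epsilon_{\rm val}\}.\tag{16}$$

For $\epsilon_{\rm val}=0$ this bound is trivial.

### C.3 The Parametric Term

Take $2p$ absorbing states $(i,1)$ and $(i,2)$, each with initial probability $1/(4n)$. Put the remaining mass on an absorbing state with reward zero. Let $\Theta=[0,1]^p$. At both states of block $i$, one action pays $C_r\theta_i$. The reference action pays $C_r/4$ at $(i,1)$ and $3C_r/4$ at $(i,2)$. The critic and $\widehat F$ are exact.

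Draw $\theta^*$ uniformly from $\{0,1\}^p$. The calls carry no information about it. Block $i$ is absent from $\mathcal D$ with probability at least $1/2$. Hence $\mathbf 1\{\widehat\theta_i\ge1/2\}\ne\theta_i^*$ with probability at least $1/4$.

On that event, at one of the two states, the expert's log-odds have magnitude $C_r/4$, while the estimated log-odds have the opposite sign and at least the same magnitude. The divergence there is at least $(C_r/4)\tanh(C_r/8)\ge C_r/33$. Therefore

$$\mathfrak R\ge p\cdot\frac14\cdot\frac H{4n}\cdot\frac{C_r}{33}=\frac{Bp}{528n}.\tag{17}$$

Combining (16), (17) and the case $m'=0$ of (14) gives

$$728\,\mathfrak R\ge Bp/n+\min\big\{H\epsilon^2,\ B\sqrt{p/n}+\epsilon_{\rm val}\big\}.$$

This implies the lower bound of Theorem 1.

### C.4 The Upper Bounds

The surrogate estimator satisfies $\widehat L(\theta^*)-\widehat L(\widehat\theta)\le2\epsilon_{\rm val}$. Lemma 2 gives its bound.

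For the averaged likelihood estimator, let $\bar X_\theta$ be the sample mean of $X_\theta$. The estimator minimizes $\bar X_\theta$ over $\Theta_0$. Lemma 5 gives $\mathbb E\exp\{nv(D(\theta)/2-\bar X_\theta)\}\le1$. Summing over $\Theta_0$ and applying Jensen's inequality,

$$\mathbb E\max_{\theta\in\Theta_0}\big\{D(\theta)/2-\bar X_\theta\big\}\le\frac{30B\log|\Theta_0|}n .$$

Let $\theta'$ be the net point closest to $\theta^*$. By (7) and Lemma 4, $D(\theta')\le4Bp/n+3H\epsilon^2$. Since $\bar X_{\widehat\theta}\le\bar X_{\theta'}$,

$$\mathbb ED(\widehat\theta)\le2D(\theta')+\frac{60B\log|\Theta_0|}n .$$

Applying Lemma 4 again,

$$\mathbb E\,\mathcal E(\widehat\theta)\le\frac{16Bp}n+\frac{120Bp}n\log\frac{3n}p+15H\epsilon^2 .$$

Since $\log(3n/p)\ge1$, Theorem 1 follows. ∎

## D Proof of Theorem 2

Part (ii) follows from (15) by letting $\eta_0\uparrow\epsilon$. We prove (i).

**Reward updates.** Let $e_k=F(\theta_k)-\mathbb E_\rho V^{\pi_k}_{\theta_k}$. Let $\bar g_k$ be the mean of $g_k$ given $\mathcal D$ and the past. The map $\theta\mapsto\mathbb E_\rho V^{\pi_k}_\theta$ is affine and lies below $F$. Hence

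$$\widehat L(\theta^*)-\widehat L(\theta_k)\le e_k+\langle\bar g_k,\theta^*-\theta_k\rangle .$$

Since $\|g_k\|\le B$ and projection is nonexpansive,

$$2\alpha\langle g_k,\theta^*-\theta_k\rangle\le\|\theta_k-\theta^*\|^2-\|\theta_{k+1}-\theta^*\|^2+\alpha^2B^2 .$$

Summing, and using convexity of $\mathcal E$ and Lemma 2,

$$\mathbb E\,\mathcal E(\bar\theta)\le B\sqrt{\frac pn}+\frac{Bp}{\sqrt K}+\frac1K\sum_{k<K}\mathbb Ee_k .\tag{18}$$

**Policy updates.** By (8), every policy $\pi$ satisfies

$$\lambda\langle u_k,\pi\rangle={\rm KL}(\pi\|\pi_k)-{\rm KL}(\pi\|\pi_{k+1})+\psi_k .\tag{19}$$

Take $\pi=\pi_{k+1}$ in (9), and write $x={\rm KL}(\pi_{k+1}\|\pi_k)$. Since $\lambda\le1/2$, the bracket in (9) is at least

$$\psi_k/\lambda+x/(2\lambda)-\epsilon\sqrt{2x}\ge\psi_k/\lambda-\lambda\epsilon^2 .$$

As $\psi_k\ge0$, we may keep it only at time zero. This gives

$$\psi_k(s)/\lambda\le V^{\pi_{k+1}}_{\theta_k}(s)-V^{\pi_k}_{\theta_k}(s)+H\lambda\epsilon^2 .\tag{20}$$

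Let $d_\theta$ be the normalized discounted state-action occupancy of $\pi_\theta$ from $\rho$. Define

$$\Phi(\theta,\pi)=\mathbb E_{(s,a)\sim d_\theta}\big[\log\pi_\theta(a|s)-\log\pi(a|s)-\lambda V^\pi_\theta(s)\big].$$

Take $\pi=\pi_{\theta_k}$ in (9). Using (19), (20) and $\epsilon\sqrt{2x}-x\le\epsilon^2/2$,

$$e_k\le(1+2\lambda H)\frac{H\epsilon^2}2+\frac H\lambda\big[\Phi(\theta_k,\pi_k)-\Phi(\theta_k,\pi_{k+1})\big].\tag{21}$$

**Drift of the potential.** For the iterates $\pi_k$, the integrand of $\Phi$ is at most $2U$ in absolute value. One iteration changes the reward by at most $\omega=C_rp/(2\sqrt K)$. By (7), the integrand then changes by at most $3H\omega$.

Also by (7), $\pi_\theta(\cdot|s)$ changes by at most $4H\omega$ in $\ell_1$. So the law of $(s_t,a_t)$ changes by at most $4(t+1)H\omega$, and $d_\theta$ by at most $4H^2\omega$. Thus

$$|\Phi(\theta_{k+1},\pi_{k+1})-\Phi(\theta_k,\pi_{k+1})|\le8UH^2\omega+3H\omega\le9UH^2\omega .$$

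The brackets in (21) therefore sum to at most $4U+4.5\,UH^2C_rp\sqrt K$. Substituting in (18) proves (i).

Letting $K\to\infty$ and then $\lambda\to0$ gives $\mathfrak R\le H\epsilon^2/2+B\sqrt{p/n}$. Together with (ii), this proves the stated limit. ∎

## E Proof of Theorem 3

The surrogate uses only states and the known function $F$. Lemma 2 gives the upper bound.

For the lower bound, use the family of Appendix C.1 with $M=1$ and all signs equal to $+1$. This is one known MDP with $3p$ states. The skeleton of a trajectory is independent of $\theta^*$. Given the skeleton, the outcome has mean $\beta\tanh(\eta_0\theta_i^*)$. Hence (11)–(13) hold for state-only data with $N=n$.

Set $\eta_0^2=50\Delta/H\le1/16$. By (11), $\mathcal E(\widehat\theta)\le\Delta$ implies $W\le1/10$. A successful estimator thus has $\mathbb EW\le1/10+\delta<0.28$. By (13),

$$n>\frac{C_r^2p}{64\eta_0^4}.$$

The majority of the signs of $\widehat\theta$ also tests $\theta^*=\mathbf 1$ against $\theta^*=-\mathbf 1$, with both errors at most $\delta$. By (12), the divergence between these hypotheses is at most $24n\eta_0^4/C_r^2$. The Bretagnolle–Huber inequality [16, Ch. 2] states that the two errors sum to at least $\frac12e^{-{\rm KL}}$. Hence

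$$n\ge\frac{C_r^2}{24\eta_0^4}\log\frac1{4\delta}\ge\frac{C_r^2}{72\eta_0^4}\log\frac1\delta .$$

Since $C_r^2/\eta_0^4=B^2/(2500\Delta^2)$, the theorem follows. ∎
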